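\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{\LARGE \bf Robustness of Random Interdependent Networks\\ with Robust Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many random inter-layer edges are needed to make an interdependent network $r$-robust when its layers are robust already. Fix $r\ge2$ and a number $k\ge 2$ of layers with $n$ nodes each, and let $r\le R\le n/2$. We show that for $R$-robust layers, the worst-case threshold for the inter-layer edge probability has order $n^{-1}\max\{R^{-1/(r-1)},n^{-1/r}\}$, compared with $(\ln n)/n$ for unrestricted layers. The stronger assumption that each layer has isoperimetric constant above $R-1$ gives the same order. For $R\le n^{1-\epsilon}$ we also find the orders for $R$-connected layers and for layers of minimum degree $R$, both of which involve $\ln n$. When $R/n^{1-1/r}\to\infty$, a network with $R$-robust layers asymptotically almost surely becomes $r$-robust at the same edge as it would with complete layers. The main tool is a theorem on random cascades that holds on every $R$-robust graph, with no assumption on expansion.
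\end{abstract}

\section{Introduction}

Large networks are often assembled from subnetworks that were designed separately, and one would like a guarantee built into each part to hold for the whole. We consider this problem for \emph{$r$-robustness}, the property that allows local consensus rules to tolerate adversarial nodes \cite{LeBlanc,Zhang}. Moradi Shahrivar, Pirani and Sundaram \cite{MPS} studied $k$ layers of $n$ nodes in which each inter-layer edge is present independently with probability $p$. They proved that the network is asymptotically almost surely $r$-robust, whatever the layers are, once $p$ is slightly above $(\ln n+(r-1)\ln\ln n)/((k-1)n)$. Their bound is tight for layers with no edges.

Suppose instead that each layer is known to be $R$-robust for some $R\ge r$, and that nothing else is known about it. How many random edges does this knowledge save? The same question applies to each of the four nested properties compared in \cite{MPS}. For fixed $k,r\ge 2$, we determine the order of the worst-case threshold in all four cases. In the table, $x=(\ln n)/R$. The first two rows assume $r\le R\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, and the last two assume $r\le R\le n/2$.

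\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Assumption on every layer & Order of the threshold for $np$\\ \hline
minimum degree at least $R$ & $\max\{x,\ x^{1/r}\}$\\
$R$-connected & $\max\{x,\ x^{1/(r-1)},\ n^{-1/r}\}$\\
$R$-robust & $\max\{R^{-1/(r-1)},\ n^{-1/r}\}$\\
isoperimetric constant above $R-1$ & $\max\{R^{-1/(r-1)},\ n^{-1/r}\}$
\end{tabular}
\end{center}

These four properties share a threshold in random $k$-partite graphs \cite{MPS}, but as assumptions on the layers they give three different answers. The third row is our main result. It shows that robust layers are as useful as expanders, although a robust graph can have isoperimetric constant as small as $O(R^2/n)$. We also prove a hitting time theorem. In particular, if $R/n^{1-1/r}\to\infty$ and edges between two $R$-robust layers are added in random order, then with probability tending to one the network becomes $r$-robust at the moment some node receives its $r$-th inter-layer edge.

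The proofs reduce the problem to a cascade inside a single layer, in which inter-layer edges lower the activation thresholds of their endpoints. The link between robustness and contagion appears in \cite{Zhang}, building on \cite{Morris}, and a similar lowering of thresholds is used for block models in \cite{Garetto}. Cascades driven by nodes of threshold one go back to Watts \cite{Watts}. Threshold cascades are well understood on random graphs \cite{JLTV,Garetto,Rodionov}, and small contagious sets are known to exist in expanders \cite{CFKR}. On general graphs, cut counting \cite{KS} leads to the second row of the table, with its factor $\ln n$. Hartarsky, Severo and Teixeira \cite{HST} recently obtained percolation estimates that are uniform in the size of the graph, assuming that the reciprocal of the isoperimetric profile has a small sum over dyadic scales. Robust graphs can fail that assumption when $n$ is large compared with $R$. Our cascade theorem (Theorem~\ref{thm:cascade}) uses robustness alone. To our knowledge, no such bound was previously available.

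\section{Graph Definitions and Background}

Graphs are finite, simple and undirected. For a graph $H=(V,E)$ and $S\subseteq V$, we write $H[S]$ for the induced subgraph and $\partial S$ for the set of edges with exactly one endpoint in $S$. The isoperimetric constant $i(H)$ is the minimum of $|\partial S|/|S|$ over $0<|S|\le |V|/2$. The integers $r\ge2$ and $k\ge 2$ are fixed throughout. We will use the Chernoff bound in the following form: a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

\subsection{Robustness and Cohesive Sets}

\begin{definition}[\cite{LeBlanc}, restated]
A nonempty set $S\subseteq V$ is \emph{$s$-cohesive} if each of its nodes has fewer than $s$ neighbors outside $S$. The graph $H$ is \emph{$s$-robust} if every two $s$-cohesive sets intersect.
\end{definition}

In the terminology of \cite{LeBlanc,MPS}, the $s$-cohesive sets are the nonempty sets that are not $s$-reachable. Note that $V$ itself is $s$-cohesive. For $R\ge 2$ and $|V|\ge2$, each of the following properties implies the next \cite{LeBlanc,MPS}: $i(H)>R-1$; $H$ is $R$-robust; $H$ is $R$-connected; $H$ has minimum degree at least $R$.

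\begin{lem}\label{lem:basic}
Let $H$ be an $R$-robust graph with at least two nodes, where $R\ge r$.
\begin{enumerate}
\item[(a)] Every $r$-cohesive set $U$ has at least $R-r+2$ nodes, and $H[U]$ is $(R-r+1)$-robust.
\item[(b)] If $V$ is split into two parts with at least $R/2$ nodes each, then at least $R^2/4$ edges join the parts.
\item[(c)] Adding a node with at least $R$ neighbors in $H$ gives an $R$-robust graph \cite{LeBlanc}.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) Each node of $U$ has at least $R-r+1$ neighbors in $U$. Every $(R-r+1)$-cohesive set of $H[U]$ is $R$-cohesive in $H$.

(b) One of the parts, say $A$, contains no $R$-cohesive set. We can therefore delete the nodes of $A$ one at a time so that each has at least $R$ neighbors outside the current set. The $j$-th deleted node has at least $R-j+1$ neighbors outside $A$, so each of the first $\lceil R/2\rceil$ has at least $R/2$.

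(c) The new node alone is not $R$-cohesive. Removing it from two disjoint $R$-cohesive sets would thus leave two disjoint $R$-cohesive sets of $H$.
\end{IEEEproof}

For example, start from a complete graph on $2R$ nodes and repeatedly add a node joined to the $R$ most recent ones. By (c) the result is $R$-robust, yet with $n$ nodes its isoperimetric constant is $O(R^2/n)$.

\subsection{Cascades}

Given integer thresholds $\theta_v$, a \emph{cascade} on $H$ activates node $v$, permanently, once $v$ has at least $\theta_v$ active neighbors. Nodes with $\theta_v\le0$ are active from the start and are called \emph{seeds}. The final active set does not depend on the order of activations. The remaining nodes are the \emph{survivors}, and the cascade is \emph{complete} if there are none. If all thresholds are at most $s$, the set of survivors is empty or $s$-cohesive. A set $K$ is \emph{$s$-contagious} if the cascade with seed set $K$ and all other thresholds equal to $s$ is complete.

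\begin{definition}
Declare each edge of $H$ \emph{open} independently with probability $\rho$. In the \emph{$\rho$-cascade} from a given seed set, a node becomes active when it has $r$ active neighbors or is joined to an active node by an open edge. In the \emph{$(\sigma,\rho)$-cascade}, each node is a seed with probability $\sigma$, independently of everything else.
\end{definition}

The next lemma is an instance of the equivalence between edge-based and threshold-based cascades \cite{KKT}.

\begin{lem}\label{lem:compare}
Fix a seed set $A$. Give the other nodes independent thresholds $\theta_v\in\{1,\dots,r\}$.
\begin{enumerate}
\item[(a)] If $\Prob(\theta_v>j)=(1-\rho)^j$ for $1\le j<r$, the final active set has the same law as in the $\rho$-cascade from $A$.
\item[(b)] If $\Prob(\theta_v=j\mid\theta_v\ge j)\ge\rho$ for $1\le j<r$, the cascade is at least as likely to be complete as the $\rho$-cascade from $A$.
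\end{enumerate}
\end{lem}

\begin{IEEEproof}
Run the $\rho$-cascade by examining the edges from active to inactive nodes one at a time. Activate the inactive endpoint $v$ if the edge is open or is the $r$-th one examined at $v$. No edge is examined twice, so its state can be read from a list of independent Bernoulli($\rho$) variables attached to $v$. This proves (a). The thresholds in (b) are stochastically no larger than those in (a).
\end{IEEEproof}

\section{Random Interdependent Networks}

We use the model with Bernoulli interconnections from \cite{MPS}. The network $G$ has \emph{layers} $G_i=(V_i,E_i)$, $1\le i\le k$, on disjoint sets of $n$ nodes. The layers may have any joint distribution. Each pair of nodes in different layers is joined with probability $p=p(n)\in(0,1)$, independently of the other pairs and of the layers. A property holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to one as $n\to\infty$. Our sufficient conditions are uniform over the layers, so we treat the layers as fixed when proving them.

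\begin{definition}
A function $t(n)$ is a \emph{worst-case threshold} for a class of layers if
\begin{enumerate}
\item for every distribution of layers in the class, $G$ is a.a.s.\ $r$-robust whenever $p/t\to\infty$, and
\item for some distribution of layers in the class, $G$ is a.a.s.\ not $r$-robust whenever $p/t\to0$.
\end{enumerate}
\end{definition}

Such a threshold is determined up to constant factors. For a nonempty set $J$ of layers, put $V_J=\bigcup_{j\in J}V_j$. For $i\notin J$ and $v\in V_i$, let $X_v^J$ be the number of neighbors of $v$ in $V_J$. The \emph{$(i,J)$-cascade} is the cascade on $G_i$ with thresholds $r-X_v^J$.

\begin{lem}\label{lem:reduce}
(a) If an $r$-cohesive set $S$ of $G$ meets $V_i$ and avoids $V_J$, then the $(i,J)$-cascade is incomplete.
(b) If $J$ consists of all layers other than $i$ and the $(i,J)$-cascade is incomplete, then its survivors form an $r$-cohesive set of $G$.
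\end{lem}

\begin{IEEEproof}
In (a), each $v\in S\cap V_i$ has fewer than $r-X_v^J$ neighbors in $V_i\setminus S$. Hence no node of $S\cap V_i$ can be the first of them to become active. In (b), a survivor $v$ has fewer than $r-X_v^J$ active neighbors and exactly $X_v^J$ neighbors in other layers.
\end{IEEEproof}

For fixed $(i,J)$, the variables $X_v^J$ are independent copies of $X\sim\Bin(|J|n,p)$. If $n\ge 2r$ and $1\le j\le r$, then $\Prob(X=j-1)/\Prob(X=j)\le 2r/(np)$. Therefore
\begin{equation}\label{eq:hazard}
\Prob(X=j\mid X\le j)\ge\beta^{j}\quad(1\le j\le r),\qquad\text{where }\beta=\frac{np}{np+2r}.
\end{equation}
Set
\begin{equation}\label{eq:params}
\rho=\beta^{r-1},\qquad \sigma=\Prob(X\ge r)\ge\Prob(X=r\mid X\le r)\ge\beta^r\ge\rho^2 .
\end{equation}
Conditioning on the seeds and applying Lemma~\ref{lem:compare}(b), we see that the $(i,J)$-cascade is at least as likely to be complete as the $(\sigma,\rho)$-cascade on $G_i$.

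\section{Robustness of Networks with Robust Layers}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $r\le R=R(n)\le n/2$. Then
$$
t(n)=\frac1n\max\left\{R^{-1/(r-1)},\ n^{-1/r}\right\}
$$
is a worst-case threshold both for $R$-robust layers and for layers with isoperimetric constant above $R-1$. Moreover, there are $c,C>0$ depending only on $r$ such that, for all $R$-robust layers and with $\beta$ as in \eqref{eq:hazard},
\begin{equation}\label{eq:quant}
\Prob(G\text{ is not $r$-robust})\le k^2\left(e^{-n\beta^r}+Ce^{-cR\beta^{r-1}}\right).
\end{equation}
\end{thm}

The bound \eqref{eq:quant} is also informative when $R$ is a large constant. In that case, an expected $O(n/R^{1/(r-1)})$ inter-layer edges give $r$-robustness with probability $0.99$ for all large $n$, although most nodes receive no such edge. We derive it from a statement about a single graph.

\begin{thm}\label{thm:cascade}
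There are $c,C>0$ depending only on $r$ with the following property. Let $H$ be an $R$-robust graph on $n\ge2$ nodes, where $R\ge r$, and let $\sigma,\rho\in(0,1)$ satisfy $\sigma\ge\rho^2$. Then the $(\sigma,\rho)$-cascade on $H$ is incomplete with probability at most
$$
(1-\sigma)^n+Ce^{-c\rho R}.
$$
\end{thm}

The first term is the probability that there is no seed, and the second does not depend on $n$. The proof is in Appendix~\ref{app:cascade}. If $H$ has a small cohesive set or a small contagious set, we grow the active set directly. Otherwise we sample many cascades, each conditioned to be incomplete. We couple them so that, apart from a few exceptions, every node is activated in one of the runs before many of its neighbors have been activated in earlier runs. Robustness then forces the exceptional nodes to form a contagious set. An entropy bound on their number shows that an incomplete cascade must be unlikely.

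The matching construction is given by the next lemma, which is proved in Appendix~\ref{app:lower}.

\begin{lem}\label{lem:lower}
Let $r\le R\le n/2$. There is a distribution of layers, each with isoperimetric constant above $R-1$, such that whenever $\lambda=(k-1)np\le1$,
$$
\Prob(G\text{ is $r$-robust})\le\min\{320R\lambda^{r-1},\ n\lambda^r\}.
$$
\end{lem}

We will use Theorem~\ref{thm:cascade} in the following form.

\begin{corollary}\label{cor:seed}
If the layers are $R$-robust, $R\ge r$ and $R(np)^{r-1}\to\infty$, then a.a.s.\ every $(i,J)$-cascade that has a seed is complete.
\end{corollary}

\begin{IEEEproof}
There are boundedly many pairs $(i,J)$, so fix one. By passing to subsequences, we may assume that $np$ is bounded or tends to infinity. In the first case $\rho R\to\infty$ in \eqref{eq:params}. A cascade without seeds is incomplete, so by Theorem~\ref{thm:cascade} the probability of having a seed and being incomplete is at most $Ce^{-c\rho R}\to0$.

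In the second case $q=1-\sigma\to0$. Choose $\lfloor1/q\rfloor$ disjoint random subsets of $V_i$, each of which contains every node independently with probability $q$. At most one of them contains an $r$-cohesive set of $G_i$. Hence the non-seeds contain such a set with probability at most $1/\lfloor1/q\rfloor\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let the layers be $R$-robust, and suppose that $S$ and $S'$ are disjoint $r$-cohesive sets of $G$. A nonempty intersection of either set with a layer is $r$-cohesive in that layer, so no layer meets both. Let $S$ meet $V_i$ and let $S'$ meet $V_j$. Then $S$ avoids $V_j$, and the $(i,\{j\})$-cascade is incomplete by Lemma~\ref{lem:reduce}(a). Theorem~\ref{thm:cascade}, \eqref{eq:params} and a union bound over $(i,j)$ now give \eqref{eq:quant}.

If $p/t\to\infty$, then $n\beta^r\to\infty$, so a.a.s.\ every $(i,\{j\})$-cascade has a seed. Also $R(np)^{r-1}\to\infty$, so a.a.s.\ they are all complete by Corollary~\ref{cor:seed}, and $G$ is $r$-robust. If $p/t\to0$, the bound in Lemma~\ref{lem:lower} tends to zero. Since $i(H)>R-1$ implies $R$-robustness, both conclusions apply to both classes.
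\end{IEEEproof}

\subsection{Comparison with Complete Layers}

The threshold in Theorem~\ref{thm:main} stops improving when $R$ reaches $n^{1-1/r}$. Beyond this point, the topology of the layers does not even affect which edge makes the network robust. Let $\widehat G$ be obtained from $G$ by making every layer complete.

\begin{thm}\label{thm:hitting}
Let the layers be $R$-robust, with $R\ge r$.
\begin{enumerate}
\item[(a)] If $R(np)^{r-1}\to\infty$, then a.a.s.\ $G$ is $r$-robust if and only if $\widehat G$ is.
\item[(b)] Suppose that $R/n^{1-1/r}\to\infty$ and that the inter-layer edges are added in uniformly random order. Then a.a.s.\ $G$ and $\widehat G$ become $r$-robust at the same edge. For $k=2$, this is a.a.s.\ the first edge that gives some node $r$ neighbors in the other layer.
\item[(c)] If $k=2$, $R/n^{1-1/r}\to\infty$ and $p=an^{-1-1/r}$ for a constant $a>0$, then
$$\Prob(G\text{ is $r$-robust})\to1-\exp(-2a^r/r!).$$
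\end{enumerate}
\end{thm}

\begin{IEEEproof}
Let $\mathcal E$ be the event that every $(i,J)$-cascade with a seed is complete. If $G$ is $r$-robust, so is $\widehat G$. Conversely, suppose that $\mathcal E$ holds and that $S,S'$ are disjoint $r$-cohesive sets of $G$. Let $I$ be the set of layers meeting $S$. Its complement $J$ contains every layer meeting $S'$. For each $i\in I$ the $(i,J)$-cascade is incomplete by Lemma~\ref{lem:reduce}(a), so it has no seed. Thus $V_I$ is $r$-cohesive in $\widehat G$. The same holds for the union of the layers meeting $S'$, so $\widehat G$ is not $r$-robust. For $k=2$, this argument shows that on $\mathcal E$ the network fails to be $r$-robust exactly when $V_1$ and $V_2$ are both $r$-cohesive. Part (a) now follows from Corollary~\ref{cor:seed}.

For (b), give the possible inter-layer edges independent uniform arrival times in $[0,1]$. Choose $p_0$ with $n(np_0)^r\to0$ and $R(np_0)^{r-1}\to\infty$. Fix $(i,J)$, let $\tau$ be the time at which the $(i,J)$-cascade gets its first seed, and let $v$ be that seed. A union bound gives $\tau\ge p_0$ a.a.s.

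Given $\tau$ and $v$, the counts $X_u^J$ at time $\tau$, for $u\in V_i\setminus\{v\}$, are independent $\Bin(|J|n,\tau)$ variables conditioned to be less than $r$. By \eqref{eq:hazard}, Lemma~\ref{lem:compare}(b) applies with $\rho=(n\tau/(n\tau+2r))^{r-1}$, and $\rho R\to\infty$ uniformly over $\tau\ge p_0$. Since $n\le R^4$ for large $n$, Lemma~\ref{lem:growth} in Appendix~\ref{app:cascade} shows that the cascade is a.a.s.\ complete at time $\tau$. It stays complete afterwards. Hence a.a.s.\ $\mathcal E$ holds at all times simultaneously, which proves (b).

For (c), any fixed number $j$ of nodes all have at least $r$ inter-layer edges with probability $(1+o(1))((np)^r/r!)^j$. Indeed, each edge among these nodes contributes a relative factor $O(p/(np)^2)=o(1)$. By the method of moments, the number of nodes with at least $r$ inter-layer edges is asymptotically Poisson with mean $2a^r/r!$. Now apply (b).
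\end{IEEEproof}

Part (b) fails for $R=o(n^{1-1/r})$. In that range we can choose $p$ with $n(np)^r\to\infty$ and $R(np)^{r-1}\to0$. Then $\widehat G$ is a.a.s.\ $r$-robust by Theorem~\ref{thm:main}, while the network of Lemma~\ref{lem:lower} a.a.s.\ is not.

\section{Layers with Large Connectivity or Minimum Degree}

We now show that neither of the two weaker properties can replace robustness in Theorem~\ref{thm:main}.

\begin{thm}\label{thm:weak}
Fix $\epsilon>0$, let $r\le R\le n^{1-\epsilon}$, and put $x=(\ln n)/R$. Then
$$
\frac1n\max\{x,\ x^{1/r}\}\qquad\text{and}\qquad\frac1n\max\{x,\ x^{1/(r-1)},\ n^{-1/r}\}
$$
are worst-case thresholds for layers of minimum degree at least $R$ and for $R$-connected layers, respectively.
\end{thm}

\begin{IEEEproof}
By monotonicity we may assume $p\le1/2$. Put $\mu_j=\min\{np,(np)^j\}$. For fixed $j\ge1$ and $n/2\le N\le kn$, standard binomial estimates give
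\begin{equation}\label{eq:bin}
\Prob(\Bin(N,p)<j)=e^{-\Theta(\mu_j)}.
\end{equation}
Also, $\mu_j/x$ tends to $0$ or to $\infty$ when $np/\max\{x,x^{1/j}\}$ does.

We use a theorem of Karger and Stein \cite{KS}: if a graph on $N$ nodes has edge connectivity $\kappa\ge1$ and $\alpha$ is a positive integer, then at most $N^{2\alpha}$ cuts have at most $\alpha\kappa$ edges. Consequently, for large $n$ and $b\ge R$, an $R$-edge-connected graph on at most $n+1$ nodes has at most $n^{5b/R}$ node sets with at most $b$ boundary edges.

\emph{Sufficiency for minimum degree.} Join one extra node to all nodes of a layer. A nonempty set $A$ of layer nodes then has at least $|A|+(R-|A|+1)$ boundary edges, so the enlarged layer is $R$-edge-connected. If $A$ is $r$-cohesive in the layer, it has at most $r|A|$ boundary edges in the enlarged layer, and so $r|A|\ge R$.

If $G$ is not $r$-robust, it has an $r$-cohesive set $S$ with $|S|\le kn/2$. Choose $i\ne j$ so that $A=S\cap V_i$ is a largest and $A'=S\cap V_j$ a smallest intersection with a layer. Then $|A'|\le n/2$, and every node of $A$ has fewer than $r$ neighbors in $V_j\setminus A'$. Summing over $m=|A|$ and using \eqref{eq:bin}, such a pair exists with probability at most
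$$
k^2\sum_{R/r\le m\le n}n^{10rm/R}\,e^{-\Omega(m\mu_r)}.
$$
If $\mu_r/x\to\infty$, each term is at most $n^{-2}$ for large $n$.

\emph{Sufficiency for connectivity.} In this part, boundaries are taken within layers. Suppose that $S,S'$ are disjoint $r$-cohesive sets of $G$. We claim that there are $i\ne j$, a nonempty $A\subseteq V_i$ and a set $B\subseteq V_j$ such that $|B|\ge n/2$, $|\partial B|\le|\partial A|$, and each node of $A$ has fewer than $r$ neighbors in $(V_i\setminus A)\cup B$.

Suppose first that one of the sets, say $S$, contains at most half of each of two layers. Let $A=S\cap V_i$ be a nonempty intersection with the largest boundary, and let $B=V_j\setminus S$, where $j\ne i$ is one of those two layers. Otherwise, each of $S,S'$ holds a strict majority in at least $k-1$ layers. Then $k=2$, and we take $A$ and $B$ to be the two majority parts, in the appropriate order. This proves the claim.

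Let $b=|\partial A|$. If $b=0$, then $A=V_i$ and $B=V_j$. This case has probability at most $k^2e^{-\Omega(n\mu_r)}$, which tends to zero when $np/n^{-1/r}\to\infty$. Otherwise $b\ge R$. At least $b/r$ nodes of $A$ then have a neighbor in $V_i\setminus A$, and each of them has fewer than $r-1$ neighbors in $B$. This case has probability at most
$$
k^2\sum_{R\le b\le n^2}n^{10b/R}\,e^{-\Omega(b\mu_{r-1})}.
$$
If $\mu_{r-1}/x\to\infty$, each term is at most $n^{-3}$ for large $n$.

\emph{Necessity.} Divide each layer into $\Omega(n^\epsilon)$ cliques with between $R+1$ and $2R+1$ nodes. These layers have minimum degree at least $R$. A clique is $r$-cohesive in $G$ if each of its nodes has fewer than $r$ inter-layer edges. When $\mu_r=o(x)$, this has probability $n^{-o(1)}$ by \eqref{eq:bin}, independently for the cliques of one layer. So a.a.s.\ both $V_1$ and $V_2$ contain an $r$-cohesive set of $G$.

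For connectivity, arrange the cliques of each layer in a row and join consecutive ones by matchings of size $R$. Deleting $R-1$ nodes leaves a node in every clique and an edge in every matching, so the layers are $R$-connected. In the union of two consecutive cliques, each node has at most one neighbor in the rest of its layer. This union is therefore $r$-cohesive in $G$ if each of its nodes has fewer than $r-1$ inter-layer edges. When $\mu_{r-1}=o(x)$, the preceding argument applies to disjoint pairs of consecutive cliques. When $np=o(n^{-1/r})$, the sets $V_1$ and $V_2$ are themselves a.a.s.\ $r$-cohesive. After passing to subsequences, one of these two cases holds.
\end{IEEEproof}

\section{Summary and Future Work}

For fixed $k$ and $r$, we found the order of the number of random edges needed to join $R$-robust layers into an $r$-robust network in the worst case. Assuming that the layers are expanders does not reduce this order, while assuming only connectivity or minimum degree can increase it. When $R/n^{1-1/r}\to\infty$, robust layers a.a.s.\ have the same hitting time as complete ones.

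We have not determined the constant factors in Theorems~\ref{thm:main} and~\ref{thm:weak}. It would be interesting to find the smallest value of $\rho R$ that forces a complete cascade on all robust graphs, and to describe the hitting time when $R$ has order exactly $n^{1-1/r}$.

\appendices

\section{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

Constants in this appendix depend only on $r$. By enlarging $C$, we may assume throughout that $\rho R$ exceeds a large constant. In particular $R$ is large. Put $s=\lfloor R/2\rfloor$. We prove three lemmas and then combine them. The first handles graphs of moderate size by exposing the open edges in several stages.

\begin{lem}\label{lem:growth}
Let $H$ be an $(R-r+1)$-robust graph with $2\le|V|\le R^4$. The $\rho$-cascade from any single seed is incomplete with probability at most $Ce^{-c\rho R}$.
\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem:basic}(a), every $r$-cohesive set $U$ has more than $s$ nodes and induces an $s$-robust graph. Give each edge each of the colors $1,\dots,5$ independently with probability $\rho/5$. We may couple the colors with the edge states so that every colored edge is open.

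For an $r$-cohesive set $U$ and $v\in U$, start with $(V\setminus U)\cup\{v\}$ active. Let activity spread by the $r$-neighbor rule and along the edges of $H[U]$ that have a color at most $j$. Let $A_j(U,v)$ be the set of nodes of $U$ that end up active. The set $U\setminus A_j(U,v)$ is empty or $r$-cohesive. Moreover, $A_j(U,v)$ can be found by reading only colors at most $j$, and only on edges with an endpoint in $A_j(U,v)$.

Let $m_j=R^{j-1}s/2$. We prove by induction that, for all such $U$ and $v$,
\begin{equation}\label{eq:growth}
\Prob\big(|A_j(U,v)|<\min\{|U|,m_j\}\big)\le je^{-c\rho R}\qquad(1\le j\le5).
\end{equation}
Since $m_5\ge R^4$, the lemma is the case $j=5$, $U=V$.

For $j=1$, explore the component of $v$ in the color-$1$ edges of $H[U]$. While fewer than $s/2$ nodes have been reached, the node being explored has at least $s/2$ unreached neighbors. The probability of stopping below $s/2$ nodes is therefore at most the extinction probability of a branching process with offspring law $\Bin(\lceil s/2\rceil,\rho/5)$. Its mean $\mu\ge\rho s/10$ is at least $2$. Its generating function is at most $e^{-\mu(1-z)}$, which is at most $z$ for $z=e^{-\mu/2}$. Hence the extinction probability is at most $e^{-\mu/2}$.

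For the inductive step, first reveal $A_j(U,v)$, and suppose that it has at least $\min\{|U|,m_j\}$ nodes. Put $U'=U\setminus A_j(U,v)$ and perform $N=\lceil s^2/4\rceil$ rounds as follows. If $U'$ is nonempty, then $|U'|>s$ and $|U\setminus U'|\ge s/2$. By Lemma~\ref{lem:basic}(b) applied to $H[U]$, at least $N$ edges join these two sets. Choose one that has not been tested in an earlier round, let $w$ be its endpoint in $U'$, and test whether it has color $j+1$. If it does, remove $A_j(U',w)$ from $U'$. All removed nodes belong to $A_{j+1}(U,v)$.

Call a round successful if it removes at least $m_j$ nodes or ends with $U'$ empty. At the start of a round, no color inside $U'$ has been read, and neither has color $j+1$ on the chosen edge. By \eqref{eq:growth}, the round is thus successful with conditional probability at least $(\rho/5)(1-je^{-c\rho R})\ge\rho/10$. Since $N\rho/10\ge2R$, the probability of fewer than $R$ successful rounds is at most $e^{-N\rho/80}\le e^{-c\rho R}$. After $R$ successful rounds, $|A_{j+1}(U,v)|\ge\min\{|U|,m_{j+1}\}$. This proves \eqref{eq:growth} for $j+1$.
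\end{IEEEproof}

The second lemma shows that a small contagious set can be reached from seeds outside it, by following its activation order backwards.

\begin{lem}\label{lem:descent}
Suppose that every $r$-cohesive set of $H$ has more than $R^4$ nodes, and that $H$ has an $s$-contagious set $K$ with $|K|\le R^2$. If $\sigma\ge\rho^2$, the $(\sigma,\rho)$-cascade is incomplete with probability at most $e^{-R^2/4}$.
\end{lem}

\begin{IEEEproof}
Order the nodes so that $K$ comes first and every other node has at least $s$ earlier neighbors. Introduce seeds in $8R^2$ independent batches, each containing every node independently with probability $\sigma/(8R^2)$. Their union can be coupled to lie within the seed set. After each batch, run the cascade to its end, reading only edges that have an active endpoint.

Let $U$ be the inactive set before some batch, and suppose that it is nonempty. Then $U$ is $r$-cohesive and no edge inside it has been read. Let $Q$ consist of the first $R^4$ nodes of $U$. Every node of $Q\setminus K$ has at least $s-r+1\ge R/3$ earlier neighbors in $Q$. In particular, the first node of $U$ lies in $K$. The batch contains a node $v\in Q$ with probability at least $1-e^{-\sigma R^2/8}\ge1/2$.

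We claim that $v$ is joined to $K\cap Q$ by an open path with probability at least $1/2$. Start with $F=\{v\}$. While $F$ is nonempty and disjoint from $K$, remove its latest node $u$, and add every earlier neighbor of $u$ in $Q\setminus F$ that is joined to $u$ by an open edge. Nodes are removed in decreasing order, so there are at most $R^4$ steps and no edge is read twice. Let $F'$ be the set after one step. If $|F|\le R/6$, the step reads at least $R/6$ edges, so conditionally on the past,
$$
\mathbb E\big[e^{-|F'|}\big]\le e^{1-|F|}(1-\rho/2)^{R/6}\le e^{-|F|}.
$$
If $|F|>R/6$, then $e^{-|F'|}\le e^{1-R/6}$. The expected final value of $e^{-|F|}$ is therefore at most $e^{-1}+R^4e^{1-R/6}\le1/2$. This bounds the probability of ending with $F=\emptyset$ and proves the claim.

Thus, as long as $U$ is nonempty, it meets $K$, and each batch activates a new node of $K$ with conditional probability at least $1/4$. The cascade is consequently incomplete with probability at most $\Prob(\Bin(8R^2,1/4)<R^2)\le e^{-R^2/4}$.
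\end{IEEEproof}

The third lemma is the main step. It combines a sequential coupling in the manner of Marton \cite{Marton} with the symmetry argument behind the puzzle ``next card red'' \cite{Winkler}.

\begin{lem}\label{lem:entropy}
Let $H$ be $R$-robust, let $\rho\ge8(r-1)/R$, and let $m$ be the smallest size of an $s$-contagious set. The $(\sigma,\rho)$-cascade is incomplete with probability at most $e^{-\sigma m/5}$.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: a simpler cascade.} Give each node a \emph{seed bit}, equal to $1$ with probability $\sigma$, and a \emph{weak bit}, equal to $1$ with probability $\rho$, all independent. The threshold of a node is $0$ if its seed bit is $1$. Otherwise the threshold is $1$ if its weak bit is $1$, and $r$ if not. These thresholds are stochastically at least those in Lemma~\ref{lem:compare}(a). It therefore suffices to bound the probability $\delta>0$ that this cascade is incomplete.

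Run it as follows, using a fixed rule for all choices. First read every seed bit. After that, read the weak bit of a node only when the node is inactive and has an active neighbor. Continue until nothing more can be read or activated. The sequence of values read is the \emph{transcript}, and it determines the set $U$ of survivors. Every bit that was read at a node of $U$ equals $0$. Also, the weak bit was read at every node of $U$ that has a neighbor outside $U$.

Let $\nu$ be the law of the transcript conditioned on $U\ne\emptyset$. When a bit is about to be read, let $\pi\in\{\sigma,\rho\}$ be its original probability of being $1$. Let $a$ be its probability of being $1$ under $\nu$, given the transcript so far. The relative entropy of $\nu$ with respect to the unconditioned law is $\ln(1/\delta)$, so the chain rule gives
\begin{equation}\label{eq:chain}
\mathbb E_\nu\Big[\sum_{\text{bits read}}d(a\|\pi)\Big]=\ln\frac1\delta,
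\qquad d(a\|\pi)=a\ln\frac a\pi+(1-a)\ln\frac{1-a}{1-\pi}.
\end{equation}

\emph{Step 2: sampling $\nu$ from hints.} Put $M=\lceil4/\sigma\rceil$ and $L=\lceil4/\rho\rceil$. Attach to each bit an independent \emph{hint} that equals $1$ with probability $q$, where $q=1/M$ for seed bits and $q=1/L$ for weak bits. Thus $q\le\pi/4$. In a \emph{guided run}, a hint is consulted only when its bit is to be read. Using fresh randomness, we set that bit to $1$ with probability $\min\{1,a/q\}$ if the hint is $1$, and with probability $(a-q)_+/(1-q)$ if the hint is $0$. Overall the bit is $1$ with probability $a$, so the transcript has law $\nu$.

A \emph{fault} occurs when a hint is $1$ and its bit is set to $0$. Its conditional probability is $(q-a)_+$. We have $d(a\|\pi)\ge a\ln(a/\pi)-a+\pi$, and the right side is decreasing in $a$ on $[0,\pi]$. For $a\le q\le\pi/4$, it is therefore at least $\pi(3-\ln4)/4\ge q$. Hence $(q-a)_+\le d(a\|\pi)$ in all cases. By \eqref{eq:chain}, the expected number of faults in a guided run is at most $\ln(1/\delta)$.

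\emph{Step 3: coupling $M$ runs.} Give each node a seed deck of $M$ cards and a weak deck of $L$ cards. Each deck has exactly one marked card, and the decks are shuffled uniformly and independently. Perform $M$ guided runs in succession. To consult a hint, turn over the top card of the corresponding deck, and take the hint to be $1$ if the card is marked. Then discard the card, unless it is the last one in its deck. The decks are never reshuffled.

We claim that each single run has the law described in Step~2. Condition on everything that happened before it. The decks are still independent, and the cards not yet turned are in uniformly random order. In a deck with at least two remaining cards, none of those cards has been turned. In a deck with one remaining card, the top and bottom cards coincide. The vector of top cards therefore has the same conditional law as the vector of bottom cards, and hence also the same unconditional law. The bottom cards have never changed, so they are marked independently with probabilities $1/M$ and $1/L$. A run consults each deck at most once, and the claim follows.

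The expected total number of faults is thus at most $M\ln(1/\delta)$. Fix an outcome of positive probability with at most this many faults. Let $Z$ be the set of nodes at which a fault occurred, and let $U_1,\dots,U_M$ be the sets of survivors. Each $U_j$ is nonempty and $r$-cohesive. Every node $v\notin Z$ has the following two properties.
\begin{enumerate}
\item[(i)] $v\notin U_1\cap\dots\cap U_M$. Indeed, all $M$ of its seed cards are turned, and $v$ is a seed in the run that turns the marked one.
\item[(ii)] If $v\in U_1\cap\dots\cap U_j$, then $v$ has at most $R/2$ neighbors outside this intersection. Indeed, no marked weak card of $v$ was turned in the first $j$ runs, so that deck was consulted at most $L-1$ times. Hence $v$ has neighbors outside at most $L-1$ of the sets $U_1,\dots,U_j$, and at most $r-1$ outside each. Finally, $(L-1)(r-1)\le4(r-1)/\rho\le R/2$.
\end{enumerate}

\emph{Step 4: $Z$ is $s$-contagious.} Suppose it is not. Then there is an $s$-cohesive set $W_0$ disjoint from $Z$. Put $W_j=W_0\cap U_1\cap\dots\cap U_j$. By (ii), each node of $W_j$ has at most $s-1+R/2<R$ neighbors outside $W_j$. If $W_j$ is nonempty and $j<M$, then $W_j$ is $R$-cohesive, so it meets $U_{j+1}$ because $H$ is $R$-robust. By induction $W_M\ne\emptyset$, which contradicts (i).

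We conclude that $m\le|Z|\le M\ln(1/\delta)$. Since $M\le5/\sigma$, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cascade}]
Suppose first that $H$ has an $r$-cohesive set $W$ with $|W|\le R^4$. If $W\subseteq W'\ne V$, then $V\setminus W'$ is disjoint from $W$ and so is not $R$-cohesive. Some node outside $W'$ therefore has at least $R$ neighbors in $W'$. Starting from $W$ and using Lemma~\ref{lem:basic}(a) and (c), we obtain a set $W'\supseteq W$ of size $\min\{n,R^4\}$ such that $H[W']$ is $(R-r+1)$-robust.

The set $W'$ contains no seed with probability at most $(1-\sigma)^n+e^{-\rho^2R^4}$. If it contains a seed, then by Lemma~\ref{lem:growth} all of $W'$ becomes active, except with probability $Ce^{-c\rho R}$. In that event there are no survivors, since they would form an $r$-cohesive set disjoint from $W$.

Now suppose that every $r$-cohesive set has more than $R^4$ nodes. If some $s$-contagious set has at most $R^2$ nodes, Lemma~\ref{lem:descent} bounds the probability of an incomplete cascade by $e^{-R^2/4}$. Otherwise, Lemma~\ref{lem:entropy} bounds it by $e^{-\sigma R^2/5}\le e^{-(\rho R)^2/5}$. Both bounds are at most $e^{-\rho R/5}$.
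\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{IEEEproof}
Let $X_v$ be the number of inter-layer edges at $v$, so that $\Prob(X_v\ge j)\le\lambda^j/j!$. For any layers, $V_1$ and $V_2$ are both $r$-cohesive except with probability at most $2n\lambda^r/r!\le n\lambda^r$. If $10R\ge n$, this is at most $10R\lambda^{r-1}$, and we take complete layers.

Assume now that $D=10R<n$. Let each of $n$ nodes pick $D$ distinct other nodes, uniformly and independently, and let $H$ join every node to its picks. The robustness of such graphs is studied in \cite{Sood}; here we need a bound on $i(H)$. If a set $S$ of size $m\le n/2$ has $|\partial S|<Rm$, then at least $9Rm$ of its $10Rm$ picks lie in $S$. Since $10e<2^5$, this has probability at most
$$
\binom{10Rm}{Rm}\left(\frac mn\right)^{9Rm}\le\left(\frac mn\right)^{4Rm}.
$$
Summing over $S$ gives
$$
\Prob(i(H)<R)\le\sum_{1\le m\le n/2}\left(e\left(\frac mn\right)^{4R-1}\right)^m\le\sum_{m\ge1}\left(\frac e{128}\right)^m<\frac12 .
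$$
We take the layers to be independent copies of $H$ conditioned on $i(H)\ge R$.

Consider the cascade with thresholds $r-X_v$ on the unconditioned graph $H$, explored as in \cite{JLTV}. At each step, process one active node $u$: reveal its picks and the nodes that picked it, and give a mark to each unprocessed neighbor. A node $v$ is declared active when it has $r-X_v$ marks. Let $h=\lfloor\lambda n/(4D)\rfloor\le n/4$.

Given the past, the unrevealed picks of an unprocessed node are uniform among the other unprocessed nodes. In each of the first $h$ steps, a given node therefore receives a mark with conditional probability at most $2D/(n-h)\le4D/n$. Given all the $X_v$, it receives at least $j$ marks in these steps with probability at most $(4Dh/n)^j/j!\le\lambda^j/j!$. The expected number of nodes declared active by the end of step $h$ is thus at most
$$
n\sum_{j=0}^r\frac{\lambda^j}{j!}\,\frac{\lambda^{r-j}}{(r-j)!}=\frac{n(2\lambda)^r}{r!}\le2n\lambda^r .
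$$
If the cascade is complete, more than $h$ nodes have been declared active by then. By Markov's inequality, this has probability at most $2n\lambda^r/(h+1)\le80R\lambda^{r-1}$. Conditioning on $i(H)\ge R$ at most doubles this probability. Hence, except with probability at most $320R\lambda^{r-1}$, the cascades in the first two layers are both incomplete. By Lemma~\ref{lem:reduce}(b), their survivors are then disjoint $r$-cohesive sets of $G$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{LeBlanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

\bibitem{Zhang} H.~Zhang, E.~Fata, and S.~Sundaram, ``Robustness of complex networks with implications for consensus and contagion,'' arXiv:1203.6119, 2012.

\bibitem{MPS} E.~Moradi Shahrivar, M.~Pirani, and S.~Sundaram, ``Robustness and algebraic connectivity of random interdependent networks,'' arXiv:1508.03650, 2015.

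\bibitem{Morris} S.~Morris, ``Contagion,'' \emph{Rev. Econom. Stud.}, vol.~67, no.~1, pp.~57--78, 2000.

\bibitem{Garetto} M.~Garetto, E.~Leonardi, and G.~L. Torrisi, ``Generalized threshold-based epidemics in random graphs: the power of extreme values,'' in \emph{Proc. ACM SIGMETRICS}, 2016; arXiv:1603.04643.

\bibitem{Watts} D.~J. Watts, ``A simple model of global cascades on random networks,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~99, no.~9, pp.~5766--5771, 2002.

\bibitem{JLTV} S.~Janson, T.~{\L}uczak, T.~Turova, and T.~Vallier, ``Bootstrap percolation on the random graph $G_{n,p}$,'' \emph{Ann. Appl. Probab.}, vol.~22, no.~5, pp.~1989--2047, 2012.

\bibitem{Rodionov} A.~Rodionov, ``Seed thresholds and degree variance in heterogeneous bootstrap percolation with growing degrees,'' arXiv:2610.04420, 2026.

\bibitem{CFKR} A.~Coja-Oghlan, U.~Feige, M.~Krivelevich, and D.~Reichman, ``Contagious sets in expanders,'' in \emph{Proc. ACM-SIAM SODA}, 2015; arXiv:1306.2465.

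\bibitem{KS} D.~R. Karger and C.~Stein, ``A new approach to the minimum cut problem,'' \emph{J. ACM}, vol.~43, no.~4, pp.~601--640, 1996.

\bibitem{HST} I.~Hartarsky, F.~Severo, and A.~Teixeira, ``Weighted isoperimetry implies percolation,'' arXiv:2609.07768, 2026.

\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. ACM SIGKDD}, 2003, pp.~137--146.

\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.

\bibitem{Winkler} P.~Winkler, \emph{Mathematical Puzzles: A Connoisseur's Collection}. A K Peters, 2004.

\bibitem{Sood} M.~Sood, E.~C. Elumar, and O.~Ya\u{g}an, ``On balancing sparsity with reliable connectivity in distributed network design with random K-out graphs,'' arXiv:2508.11863, 2025.

\end{thebibliography}

\end{document}
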